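\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Range}{Range}

\title{\Large A Short Proof of the Kitahara--Tsuchiya Bound\\ for Second-Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kitahara and Tsuchiya obtained a polynomial bound for second-order cone feasibility by projection and rescaling in the manner of Chubanov. We give a short self-contained proof of their theorem, with a smaller operation count, in which the basic procedure is a single projection.
\end{abstract}

\section{Introduction}

Some three decades after the ellipsoid method \cite{Kha} and Karmarkar's method \cite{Kar}, Chubanov \cite{Ch15} found another polynomial-time algorithm for linear programming. It alternates between an iterative search, called the basic procedure, and a rescaling of the variables. Kitahara and Tsuchiya \cite{KT} carried this scheme over to second-order cone programming. Our purpose is to prove their main theorem by a much shorter argument.

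Let $\K=\K_1\times\cdots\times\K_n\subset\RR^{\bar n}$, where $\bar n=d_1+\cdots+d_n$ and
\[
\K_i=\{x_i=(x_{i0};x_{i1})\in\RR\times\RR^{d_i-1}\mid \|x_{i1}\|\le x_{i0}\}.
\]
When $d_i=1$, the part $x_{i1}$ is empty and has norm zero, so half-lines need no separate treatment. We write $x\succeq y$ for $x-y\in\K$ and $x\succ y$ for $x-y\in{\rm int}(\K)$. The vector with all blocks equal to $(1;0)$ is denoted by $e$. Given $A\in\RR^{m\times\bar n}$ of rank $m\ge1$, the primal and dual problems are
\[
{\rm (P)}\quad Ax=0,\ \ x\succeq0,
\qquad\qquad
{\rm (D)}\quad y\in\Range(A^T),\ \ y\succeq0 .
\]
An \emph{$\varepsilon$-interior solution} to (P) is a vector $x$ with
\[
Ax=0,\qquad x\succeq\varepsilon e,\qquad \|x\|_\infty\le1 .
\]
The normalization is that of \cite[Proposition 2.6]{KT}. As in that paper, we count operations on real numbers, square roots included.

\begin{theorem}\label{main}
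Let $0<\varepsilon\le1$. The algorithm of Section 5
\begin{itemize}
\item[\rm(i)] finds a solution $x\succ0$ to {\rm(P)}, or
\item[\rm(ii)] finds a nonzero solution to {\rm(D)}, or
\item[\rm(iii)] certifies that {\rm(P)} has no $\varepsilon$-interior solution.
\end{itemize}
It calls the basic procedure at most $1+8n\ln\varepsilon^{-1}$ times. Each call, together with the rescaling, takes $O(m^2\bar n)$ operations.
\end{theorem}

The theorem of \cite{KT} gives the same three outcomes after $O(n\log\varepsilon^{-1})$ calls, each of cost $O(n^3\bar n\max_id_i+m\bar n^2)$. Since $m\le\bar n$, Theorem \ref{main} implies their total bound
\[
O\bigl((n^4\bar n\max_id_i+nm\bar n^2)\log\varepsilon^{-1}\bigr)
\]
and improves it to $O(nm^2\bar n\log\varepsilon^{-1})$. Our basic procedure and our cut differ from theirs. For readers who want the bound for the original algorithm itself, the Appendix gives a short proof of that too. Theorem \ref{main} does not depend on the Appendix.

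Let us compare the argument with earlier ones. In \cite{KT}, up to $O(n^3)$ inner steps produce a vector of $\K$ that is almost orthogonal to $\Ker(A)$. A cut is built from this vector in one of two ways, and progress is measured by volumes of obliquely truncated cones. Pe\~na and Soheili \cite{PS}, Louren\c{c}o, Kitahara, Muramatsu and Tsuchiya \cite{LKMT}, and Kanoh and Yoshise \cite{KY} treat all symmetric cones by means of Jordan algebras. The use of the determinant as a measure of progress appears in \cite{PS}. Chubanov \cite{Ch25} replaces Jordan algebras by a few axioms, which he verifies for semidefinite cones. His scalings send $e$ to a prescribed interior point and multiply the determinant, as ours do. In all these works a first-order iteration runs between consecutive rescalings and needs its own convergence proof.

Here there is no such iteration. Its task is to find an approximate solution to (D), and a rescaling needs much less. Any $v\in\Range(A^T)$ will do, even one far from $\K$, if some point $e+tv\succ0$ has determinant at least a fixed constant greater than one. If the projection of $e$ onto $\Ker(A)$ is not interior, then its projection onto $\Range(A^T)$ is such a vector. The inner loop, the volumes, the case distinction and the bookkeeping for individual blocks all disappear.

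The ingredients have a history in interior-point methods. Scaling to the center, projecting, and estimating a logarithm to second order go back to Karmarkar \cite{Kar}; see de Ghellinck and Vial \cite{GV} for homogeneous linear systems. Our update is a damped Newton step, in the sense of Nesterov and Nemirovskii \cite{NN}, for the barrier $-\ln\det$ on $e+\Range(A^T)$, with a different step length (Section 6.2). Nesterov \cite{Ne26} minimizes a barrier over such a shifted dual set for general cones, and analyzes Newton's method for it through the theory of self-concordant functions. We therefore claim no new search direction. The contribution is to show that this step replaces the whole basic procedure of \cite{KT}, and that its analysis needs neither self-concordance nor conjugate barriers. The proof consists of one matrix identity, one scalar estimate and the inequality of arithmetic and geometric means.

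Section 2 constructs the scaling, and Section 3 proves the basic lemma. Sections 4 and 5 present the basic procedure and the main algorithm, and complete the proof. Remarks and a conclusion follow in Sections 6 and 7.

\section{Preliminary Observations}

The \emph{eigenvalues} $\lambda_1,\ldots,\lambda_{2n}$ of $x\in\RR^{\bar n}$ are the numbers $x_{i0}\pm\|x_{i1}\|$, and $\det(x)$ is their product. A half-line thus contributes its coordinate twice. We have $x\succ0$ exactly when all the eigenvalues are positive. For any real $t$, the eigenvalues of $e+tx$ are the numbers $1+t\lambda_j$. Moreover,
\begin{equation}\label{sums}
\sum_j\lambda_j=2e^Tx,\qquad \sum_j\lambda_j^2=2\|x\|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $x^Ty\ge0$ for $x,y\succeq0$, and $x^Ty>0$ for $x,y\succ0$.

Our scaling is the usual hyperbolic rotation, which is also used in \cite[Section 2]{KT}. Writing it as a diagonal matrix plus a matrix of rank one makes it easy to verify.

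\begin{proposition}\label{scale}
For each $s\succ0$ there is a symmetric invertible matrix $G=G_s$ such that
\[
Ge=s,\qquad \det(Gx)=\det(s)\det(x)\quad\hbox{for all }x,
\]
and both $G$ and $G^{-1}$ preserve ${\rm int}(\K)$ and $\K$. Given $s$, either matrix can be applied to a vector in $O(\bar n)$ operations.
\end{proposition}

\begin{proof}
We take $G$ block diagonal, so it suffices to treat one block. Let $J={\rm diag}(1,-1,\ldots,-1)$, so that $\det(x)=x^TJx$. Put
\[
\gamma=\sqrt{\det(s)},\qquad p=s+\gamma e,\qquad G=\frac{pp^T}{p_0}-\gamma J .
\]
Then $Ge=p-\gamma e=s$. Since $p^TJp=2\gamma^2+2\gamma s_0=2\gamma p_0$,
\[
GJG=\Bigl(\frac{p^TJp}{p_0^2}-\frac{2\gamma}{p_0}\Bigr)pp^T+\gamma^2J=\gamma^2J .
\]
This gives the determinant formula and $G^{-1}=\gamma^{-2}JGJ$. If $x\succ0$, then $\det(Gx)>0$ and $(Gx)_0=e^TGx=s^Tx>0$, so $Gx\succ0$. As $J$ preserves ${\rm int}(\K)$, so does $G^{-1}$. Both matrices preserve $\K$ by continuity, and the cost is clear from their formulas.
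\end{proof}

\section{Basic Lemma and its Consequence}

\begin{lemma}[Basic Lemma]\label{basic}
Let $e=z+v$ with $z^Tv=0$. If $z\not\succ0$, then $v\ne0$, and
\[
w=e+\frac{v}{4\|v\|^2}\qquad\hbox{satisfies}\qquad w\succ0,\quad \ln\det(w)\ge\frac14 .
\]
\end{lemma}

\begin{proof}
Let $\lambda_1,\ldots,\lambda_{2n}$ be the eigenvalues of $v$, and let $r=2\|v\|^2$. Orthogonality gives $e^Tv=\|v\|^2$, so by (\ref{sums}),
\[
\sum_j\lambda_j=\sum_j\lambda_j^2=r .
\]
Since $e-v\not\succ0$, some $\lambda_j$ is at least $1$. Hence $r\ge1$, and $|\lambda_j|\le\sqrt r\le r$ for every $j$. The eigenvalues $1+\lambda_j/(2r)$ of $w$ are therefore at least $1/2$, and $w\succ0$.

For $t\ge-1/2$ we have $\ln(1+t)\ge t-t^2$, because the difference vanishes at $0$ and has derivative $t(1+2t)/(1+t)$. Thus
\[
\ln\det(w)\ \ge\ \sum_j\Bigl(\frac{\lambda_j}{2r}-\frac{\lambda_j^2}{4r^2}\Bigr)\ =\ \frac12-\frac1{4r}\ \ge\ \frac14 .\qedhere
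\]
\end{proof}

If $v\in\Range(A^T)$, then $w^Tx=e^Tx$ on $\Ker(A)$. Every solution to (P) with $e^Tx\le n$ then satisfies $w^Tx\le n$. This inequality takes the place of the cut of \cite{KT}, and it involves all blocks at once.

\section{Basic Procedure and its Analysis}

\noindent{\bf The Basic Procedure}

\noindent{\bf Input} A matrix $B\in\RR^{m\times\bar n}$ of rank $m$.

\noindent{\bf Output} (a) A vector $z\succ0$ in $\Ker(B)$, or (b) a nonzero vector $v\succeq0$ in $\Range(B^T)$, or (c) a vector $w\succ0$ with $w-e\in\Range(B^T)$ and $\ln\det(w)\ge1/4$.

\medskip\noindent{\bf Procedure}
\begin{enumerate}
\item Compute $v=B^T(BB^T)^{-1}Be$ and $z=e-v$.
\item If $z\succ0$, return (a) and $z$. Otherwise, if $v\succeq0$, return (b) and $v$. Otherwise return (c) and $w=e+v/(4\|v\|^2)$.
\end{enumerate}

The vectors $z$ and $v$ are the orthogonal projections of $e$ onto $\Ker(B)$ and $\Range(B^T)$, so the output is correct by Lemma \ref{basic}. Forming $BB^T$ and solving one linear system takes $O(m^2\bar n)$ operations.

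\section{Main Algorithm}

The algorithm keeps only one vector $s$ from one iteration to the next.

\medskip\noindent{\bf The Main Algorithm}

\noindent{\bf Input} The matrix $A$, the cone $\K$ and the tolerance $\varepsilon$.

\noindent{\bf Output} One of (i), (ii) and (iii) in Theorem \ref{main}.

\medskip\noindent{\bf Algorithm}
\begin{enumerate}
\item Set $s:=e$.
\item If $\varepsilon\,e^Ts>n$, stop with (iii) and the certificate $s$.
\item Let $G=G_s$ and call the basic procedure with $B=AG^{-1}$.
\begin{itemize}
\item[(a)] If it returns $z$, stop with (i) and $x=G^{-1}z$.
\item[(b)] If it returns $v$, stop with (ii) and $y=Gv$.
\item[(c)] If it returns $w$, set $s:=Gw$ and go to Step 2.
\end{itemize}
\end{enumerate}

\noindent{\bf Correctness and Overall Complexity}

\begin{proof}[Proof of Theorem \ref{main}]
Since $G$ is symmetric, it maps $\Range(B^T)$ onto $\Range(A^T)$. Also, $G^{-1}$ maps $\Ker(B)$ onto $\Ker(A)$. Hence the outputs (i) and (ii) are correct by Proposition \ref{scale}.

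In case (c) we have $Gw\succ0$, $Gw-s=G(w-e)\in\Range(A^T)$ and $\det(Gw)=\det(s)\det(w)$. By induction, after $k$ updates,
\begin{equation}\label{inv}
s\succ0,\qquad s-e\in\Range(A^T),\qquad \ln\det(s)\ge k/4 .
\end{equation}
If $x$ is an $\varepsilon$-interior solution, the first two properties give
\begin{equation}\label{cert}
\varepsilon\,e^Ts\ \le\ x^Ts\ =\ x^Te\ \le\ n .
\end{equation}
So the output (iii) is correct.

Suppose the basic procedure is called after $k$ updates. Then Step 2 did not stop the algorithm, so by (\ref{sums}) the $2n$ positive eigenvalues of $s$ have mean $e^Ts/n\le\varepsilon^{-1}$. The inequality of arithmetic and geometric means and (\ref{inv}) give
\begin{equation}\label{count}
k/4\ \le\ \ln\det(s)\ \le\ 2n\ln(e^Ts/n)\ \le\ 2n\ln\varepsilon^{-1}.
\end{equation}
Hence there are at most $1+8n\ln\varepsilon^{-1}$ calls. Outside the basic procedure, an iteration evaluates $e^Ts$, applies $G^{-1}$ to the $m$ rows of $A$, and scales one more vector. This takes $O(m\bar n)$ operations.
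\end{proof}

\section{Remarks}

\subsection{Interior-feasible Systems and the Condition Number}

Suppose that (P) has a solution $\hat x\succ0$, and let $\kappa$ be the ratio of its largest eigenvalue to its smallest. Run the algorithm with $\varepsilon=0$, so that Step 2 never stops it. Dividing $\hat x$ by its largest eigenvalue gives a $\kappa^{-1}$-interior solution, so (\ref{cert}) and (\ref{count}) hold with $\kappa^{-1}$ in place of $\varepsilon$. Outcome (ii) is impossible, since no nonzero $y\succeq0$ is orthogonal to $\hat x$. Thus an interior solution is found within $1+8n\ln\kappa$ calls.

Minimizing over $\hat x$ gives the condition number bound of \cite[Section 6.2]{KT}. The applications in that paper, to inhomogeneous systems and to optimization, rest on this bound.

\subsection{Relation to Newton's Method}

By Proposition \ref{scale} and (\ref{sums}),
\[
-\ln\det(s+Gh)=-\ln\det(s)-2e^Th+\|h\|^2+O(\|h\|^3).
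\]
Over $h\in\Range(B^T)$, the quadratic model is minimized at $h=v$. So $Gv$ is the Newton direction for $-\ln\det$ on $e+\Range(A^T)$, and the number $r$ in the proof of Lemma \ref{basic} is the squared Newton decrement. This is the link with \cite{NN,Ne26} mentioned in Section 1. Path-following methods achieve iteration counts that grow like $\sqrt n$ rather than $n$, at the price of a longer analysis.

\section{Conclusion}

One projection of $e$ yields either an interior solution or a rescaling that multiplies the determinant by a fixed factor. This observation proves the theorem of Kitahara and Tsuchiya and removes the term $n^4\bar n\max_id_i$ from its bound. When no $\varepsilon$-interior solution is declared, the vector $s$ is a certificate that can be checked directly through (\ref{cert}).

\section*{Appendix}

Proposition \ref{scale} also gives the bound of \cite{KT} for the algorithm of that paper, without volumes. The analysis of the inner loop and inequality (\ref{cut}) below follow \cite{Ch15,KT}. What we shorten is the treatment of the cuts.

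That algorithm keeps a block diagonal scaling $M$, initially $I$. Let $P$ be the orthogonal projector onto $\Ker(AM)$, which costs $O(m\bar n^2)$ operations. Primal and dual solutions for $AM$ are mapped to solutions for $A$ by $M$ and $M^{-T}$, respectively.

\medskip\noindent{\bf The Inner Loop}

The loop keeps $y\succeq0$ with $e^Ty=1$, initially $e/n$, together with $z=Py$. It stops with a solution if $z=0$ or $z\succ0$. Otherwise it stops with a cut if $2\sqrt n\|z\|\le y_{k0}$ for some $k$.

If it has not stopped, it picks a block $i$ with $z_{i0}\le\|z_{i1}\|$. Let $\eta$ vanish outside this block, with $\eta_i=(1;0)$ if $z_{i0}\le0$ and $\eta_i=(1;-z_{i1}/\|z_{i1}\|)$ if $z_{i0}>0$. The loop stops with a solution if $P\eta=0$ or $P\eta\succ0$. Otherwise it moves $y$ to the point of the segment $[y,\eta]$ whose image under $P$ is shortest. One step costs $O(\bar n\max_id_i)$ operations.

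We have $z^TP\eta=z^T\eta\le0$ and $\|P\eta\|^2\le2$. With $\alpha=2/(2+\|z\|^2)$ it follows that
\[
\|\alpha z+(1-\alpha)P\eta\|^2\le\alpha^2\|z\|^2+2(1-\alpha)^2=\bigl(\|z\|^{-2}+\tfrac12\bigr)^{-1}.
\]
So $\|z\|^{-2}$ grows by at least $1/2$ in each step. After at most $8n^3$ steps, $2\sqrt n\|z\|\le1/n\le\max_ky_{k0}$, and the loop stops.

\medskip\noindent{\bf The Cuts}

Suppose the loop stops with a cut in block $k$. Then $y_{k0}>0$, because $z\ne0$. Put $q=y_{k1}/y_{k0}$, $c=1-1/\sqrt2$, and
\[
\theta=\begin{cases}1&\hbox{if }\|q\|\le0.6,\\ c/\|q\|^2&\hbox{if }0.6<\|q\|\le1,\end{cases}
\qquad\qquad w=\frac{(1;\theta q)}{1-\theta c}\in\RR^{d_k}.
\]
Note that $c\le\theta\le1$. In the first case $\det(w)=2(1-\|q\|^2)\ge1.28$. In the second case $\theta^2\|q\|^2=\theta c$, so $\det(w)=1/(1-\theta c)\ge1/(1-c^2)>1.09$. In particular, $w\in{\rm int}(\K_k)$.

In this notation the update of \cite[Section 5]{KT} is $M_k:=M_kG_w^{-1}$, which costs $O(d_k^2)$ operations. Let $D_k$ be the product of the numbers $\det(w)$ used so far in block $k$. The volume ratio tracked in \cite{KT} equals $D_k^{-d_k/2}$. The stopping test, with the strict inequality used in their analysis, is therefore $D_k>\varepsilon^{-2}$. Since each cut multiplies some $D_k$ by more than $1.09$, there are at most $n(1+24\ln\varepsilon^{-1})$ cuts.

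It remains to show that the test is correct. Let $x$ be an $\varepsilon$-interior solution and let $\tilde x=M^{-1}x\succeq0$. We claim that $\tilde x_{i0}\le1$ for all $i$ throughout. This holds initially. If it holds before a cut, then $\|\tilde x\|\le\sqrt{2n}$, and $P\tilde x=\tilde x$ gives
\begin{equation}\label{cut}
(1;q)^T\tilde x_k\le\frac{y^T\tilde x}{y_{k0}}=\frac{z^T\tilde x}{y_{k0}}\le\frac1{\sqrt2}=1-c .
\end{equation}
Averaging (\ref{cut}) and $\tilde x_{k0}\le1$ with weights $\theta$ and $1-\theta$ gives $w^T\tilde x_k\le1$. The new block $G_w\tilde x_k$ has first coordinate $w^T\tilde x_k$, so the claim persists. Finally, Proposition \ref{scale} yields
\[
\varepsilon^2D_k\le D_k\det(x_k)=\det(\tilde x_k)\le\tilde x_{k0}^2\le1 .
\]
Thus the test is never met when an $\varepsilon$-interior solution exists. \qed

\end{document}
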